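\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\newcommand{\e}{\mathrm{e}}

\title{A Short Proof That Full Learning Is Optimal in the Ordinal Secretary Problem with Costly Interviews}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the secretary game of Li and Toda, each of $N$ applicants pays a cost $c\in[0,1)$ to be interviewed and may decline. We give a short proof of their main result: with rank-based strategies, a full learning equilibrium exists, and no equilibrium hires the best applicant with higher probability. Its path of play is unique, up to tie-breaking, among full learning equilibria in which applicants respond optimally to every announced hiring rule. All three statements follow from one supermartingale inequality and its case of equality. The argument also yields a product formula for the success probability, from which the $N^{-c}$ decay can be read off.
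\end{abstract}

\section{Introduction}

Should an employer ever let a strong candidate pass unexamined? In the classical secretary problem the question does not arise, because interviews are free. An administrator sees $N$ applicants in random order, must accept or reject each on the spot, and succeeds only by hiring the best. With
\begin{equation}
h_n=\sum_{j=n}^{N-1}\frac1j,\qquad n^*=\min\{n\ge1:h_n\le1\},\label{eq:nstar}
\end{equation}
it is optimal to take the first applicant $n\ge n^*$ who beats all predecessors.

\citet{LiToda} let applicants decline the interview, which costs them a fraction $c$ of the value of the job. An applicant then attends only if the chance of being hired is at least $c$, so every interview risks ending the search too early. Their main result is that this price is worth paying. There is an essentially unique equilibrium in which the administrator always learns who is best so far, and no other equilibrium does better. In it, an applicant who is best so far is accepted with probability $c$ before $n^*$ and with certainty from $n^*$ on.

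In this paper we derive that result, for every $N\ge2$ and $c\in[0,1)$, from a single inequality. Call an applicant \emph{hidden} if they declined and are better than everyone interviewed to date. We assign an explicit value $W_n(k)$ to having $k$ hidden applicants after round $n$. It is chosen so that letting a strong applicant hide is worth exactly as much as interviewing them at the minimum acceptance probability $c$. A one-round computation shows that no hiring rule raises this value in expectation. Optimality is this inequality, and existence and uniqueness come from its case of equality.

We make explicit the conventions on which the original argument also relies. Strategies use only comparisons between abilities. Uniqueness concerns the path of play, up to ties, when applicants respond optimally to whichever rule is announced. Examples below show that the result is false without these conventions.

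\subsection{Related literature}

The only earlier proof that we know is that of \citet[Theorems 1 and 2]{LiToda}. They first solve the problem under full learning by dynamic programming. They then prove optimality by a separate induction, which deletes an ignored applicant and needs three further lemmas to compare games of different sizes. Our proof has one stage and keeps $N$ fixed. It also covers rules outside the two cases of their induction, such as a rule that attracts only weak applicants, under which declining is itself informative. Two of our ingredients are theirs: recursion \eqref{eq:b} is their Bellman equation after a change of variable, and the products $S_k$ and their gamma function limit appear in their asymptotic analysis. What we add is the count of hidden applicants and the function $W_n(k)$.

For the classical problem see \citet{GilbertMosteller} and \citet{Ferguson}. The independence of relative ranks is standard \citep{Renyi}, and bounding a stopping problem by a supermartingale goes back to \citet{Snell}. \citet{BJS} obtain bounds of a similar kind from linear programming duality, under an incentive constraint on the position of an applicant rather than on attendance. The number $k!S_k$ normalizes the Ewens distribution with parameter $1-c$, and best-choice problems with Ewens weights are studied by \citet{Jones} and \citet{Pinsky}. In those papers every applicant is observed.

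\section{Model}

We recall the game of \citet{LiToda}.

\paragraph{Agents and information}
An administrator faces $N\ge2$ applicants. Applicant $n$ privately knows their ability $\theta_n>0$. Abilities are distinct, and the $N!$ rank orders have equal probability.

\paragraph{Actions}
The administrator publicly commits to a rule $\sigma=(\sigma_1,\dots,\sigma_N)$. In round $n$, applicant $n$ sees the earlier outputs $y_1,\dots,y_{n-1}$ and either completes the interview, producing $y_n=\theta_n$, or declines, producing $y_n=0$. The applicant is then accepted with probability $\sigma_n(y_1,\dots,y_n)$. Acceptance ends the game, and rejection is final.

\paragraph{Payoffs}
The administrator maximizes the \emph{success probability} $\pi$ of accepting the best of all $N$ applicants. An applicant who completes and is accepted with probability $p$ has expected payoff $p-c$, where $c\in[0,1)$. One who declines gets $0$ if rejected. If accepted, they get either $0$ or the job value $1$; our proofs hold under both conventions.

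\paragraph{Strategies}
The choice of applicant $n$ is a function $s_n(\sigma,y_1,\dots,y_{n-1},\theta_n)$. Except in Proposition \ref{prop:cardinal}, strategies are \emph{ordinal}: they depend on outputs and ability only through how these numbers compare with each other and with $0$.\footnote{Li and Toda impose this implicitly, by conditioning on ranks alone in their Bellman equations. It cannot simply be dropped. If $N=2$ and abilities are known to be independent and uniform on $(0,1)$, then accepting applicant 1 if $y_1>1/2$ and applicant 2 otherwise succeeds with probability $3/4$, whereas $\pi_2^*=1/2$.}

An \emph{equilibrium} is a Nash equilibrium $(\sigma,s)$. It is \emph{credible} if each applicant's choice is optimal for every announced rule, history, and ability. Every equilibrium satisfies the participation constraint
\begin{equation}
\text{on the path of play, }\ y_n>0\implies\sigma_n(y_1,\dots,y_n)\ge c,\label{eq:P}
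\end{equation}
since otherwise applicant $n$ would gain by declining. Here the path of play consists of the order patterns that are reached with positive probability.

\section{Full learning equilibrium}

Let $M_n=\max\{0,y_1,\dots,y_n\}$. Applicant $n$ is a \emph{leader} if $\theta_n>M_{n-1}$. The number of hidden applicants after round $n$ is
\[
K_n=\#\{j\le n:\theta_j>M_n\}.
\]

\begin{defn}
A strategy profile is \emph{full learning} if $M_n=\max_{j\le n}\theta_j$ in every round that is played. Equivalently, $K_n=0$ throughout, which means that every leader completes the interview.
\end{defn}

Put $\beta=c/(1-c)$ and define $b_N=\beta N$ and
\begin{equation}
nb_{n-1}=(n-1)b_n+\max\{n,(1-c)b_n\},\qquad 1\le n\le N.\label{eq:b}
\end{equation}
The first lemma determines which term attains the maximum.

\begin{lem}\label{lem:b}
For $1\le n\le N$ we have $b_n\ge n(\beta+h_n)$, with equality if $n\ge n^*-1$. Moreover, $(1-c)b_n-n$ has the same sign as $h_n-1$.
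\end{lem}

\begin{proof}
Equality holds at $n=N$. For $n\ge2$, \eqref{eq:b} reads
\[
\frac{b_{n-1}}{n-1}=\frac{b_n}{n}+\frac{\max\{1,(1-c)b_n/n\}}{n-1},
\]
which gives the inequality. Since $(1-c)(\beta+h_n)-1=(1-c)(h_n-1)$, equality passes from $n$ to $n-1$ as long as $h_n\le1$. The same identity gives the sign, using the equality for $n\ge n^*$ and the inequality for $n<n^*$.
\end{proof}

Let $S_k=\prod_{j=1}^k(1-c/j)$, with $S_0=1$, and define
\begin{equation}
W_n(0)=b_n-\beta n,\qquad W_n(k)=S_kb_n\quad(k\ge1).\label{eq:W}
\end{equation}
By Lemma \ref{lem:b} and \eqref{eq:b}, these numbers are nonnegative, and $W_n(0)>0$ for $n<N$.

\begin{lem}\label{lem:W}
For $1\le n\le N$ and $k\ge0$,
\begin{align}
(k+1)W_n(k+1)&=cn+(1-c)\sum_{j=0}^kW_n(j),\label{eq:indiff}\\
n&\le S_k(n+kb_n).\label{eq:accept}
\end{align}
\end{lem}

\begin{proof}
Summing $(j+1)S_{j+1}-jS_j=(1-c)S_j$ gives $kS_k=(1-c)\sum_{j<k}S_j$. With $k+1$ in place of $k$ this yields \eqref{eq:indiff}, because $(1-c)\beta=c$. It also gives
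\[
1-S_k=\sum_{j<k}\frac{cS_j}{j+1}\le c\sum_{j<k}S_j=\beta kS_k.
\]
Multiply by $n$ and use $\beta n\le b_n$ to obtain \eqref{eq:accept}.
\end{proof}

Identity \eqref{eq:indiff} explains the choice of $W$. Measure success in units of $1/N$, so that hiring the best of the first $n$ applicants is worth $n$. Imagine that the hidden applicants could be called back in random order, and that each successive leader among them were accepted with probability $c$. Conditioning on the first one called back gives \eqref{eq:indiff}. Thus $W$ treats a skipped interview as merely postponed.

The next proposition is the heart of the paper. Its proof is in Appendix \ref{app:main}.

\begin{prop}\label{prop:main}
Every ordinal profile satisfying \eqref{eq:P} has $\pi\le b_0/N$. If the profile is also full learning, then equality holds if and only if, on the path of play,
\begin{enumerate}[(i)]
\item every non-leader $n<N$ is rejected, and
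\item a leader $n$ is accepted with probability $c$ if $h_n>1$ and with probability $1$ if $h_n<1$.
\end{enumerate}
\end{prop}

These conditions suggest the rule
\begin{equation}
\sigma_n^*(y_1,\dots,y_n)=
\begin{cases}
c&\text{if $y_n>M_{n-1}$ and $n<n^*$},\\
1&\text{if $y_n>M_{n-1}$ and $n\ge n^*$},\\
0&\text{if $y_n\le M_{n-1}$}.
\end{cases}\label{eq:sigma}
\end{equation}
Let $s^*$ prescribe, for every announced rule, the action with the higher payoff. In case of indifference, leaders complete and non-leaders decline. Both $\sigma^*$ and $s^*$ are ordinal.

\begin{thm}\label{thm:eq}
Let $N\ge2$ and $c\in[0,1)$, and let strategies be ordinal. Then $(\sigma^*,s^*)$ is a credible full learning equilibrium, with success probability $\pi_N^*=b_0/N$. On the path of any credible full learning equilibrium, exactly the leaders complete the interview and acceptance follows \eqref{eq:sigma}, except possibly for the following ties:
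\begin{enumerate}[(a)]
\item whether non-leaders complete, if $c=0$;
\item play in round $N$, if applicant $N$ is not a leader;
\item the probability in $[c,1]$ of accepting a leader in round $n^*$, if $h_{n^*}=1$.
\end{enumerate}
\end{thm}

\begin{proof}
Under $\sigma^*$, declining pays $0$, while completing pays at least $0$ to a leader and $-c$ to a non-leader. Under $s^*$, therefore, exactly the leaders complete. The profile is full learning and has $\pi=b_0/N$ by Proposition \ref{prop:main}. For any other rule $\sigma$, the profile $(\sigma,s^*)$ satisfies \eqref{eq:P}, so the same proposition shows that the administrator cannot gain. The applicants optimize by construction.

In any credible equilibrium, the administrator could announce \eqref{eq:sigma} with $c$ replaced by $c+\epsilon$, where $0<\epsilon\le1-c$. Leaders would then strictly prefer to complete, and non-leaders would be rejected. The resulting success probability is a polynomial in $\epsilon$ with value $b_0/N$ at $\epsilon=0$. Hence the equilibrium has $\pi\ge b_0/N$. If it is full learning, it therefore satisfies (i) and (ii). By (i), a non-leader $n<N$ declines when $c>0$.
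\end{proof}

The ties (a)--(c) do not affect the success probability, and (c) occurs when $N=2$. Li and Toda break them as $(\sigma^*,s^*)$ does. Credibility is implicit in their Bellman equation, where the administrator may choose any acceptance probability in $[c,1]$ without losing the applicant.\footnote{Uniqueness fails without it. Let the administrator accept applicant 1 for sure if and only if $y_1>0$. Let applicant 1 complete under this rule, and let everyone decline under any other rule. This is a full learning Nash equilibrium with $\pi=1/N$.}

\section{Optimality of full learning}

Optimality needs no further argument, and it does not require credibility.

\begin{thm}\label{thm:opt}
Let $N\ge2$ and $c\in[0,1)$. Every equilibrium in ordinal strategies has success probability at most $\pi_N^*$.
\end{thm}

\begin{proof}
Every equilibrium satisfies \eqref{eq:P}, so Proposition \ref{prop:main} applies.
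\end{proof}

The following supplement, which is not used elsewhere, shows that numerical outputs cannot improve the guarantee when the distribution of abilities is unknown. Its proof, in Appendix \ref{app:cardinal}, follows the Ramsey argument of \citet{MSM}.

\begin{prop}\label{prop:cardinal}
Take any profile, not necessarily ordinal, in which applicants never complete for an acceptance probability below $c$. For each $\epsilon>0$ there are $N$ distinct abilities such that, when they arrive in uniformly random order, $\pi\le\pi_N^*+\epsilon$.
\end{prop}

\section{Asymptotic behavior}

We also recover Theorems 3 and 4 of \citet{LiToda}, with a product formula in place of their Riemann sum estimate. Let $\tau_N^*$ be the index of the applicant accepted under $(\sigma^*,s^*)$. As in their computation, $\tau_N^*=0$ if nobody is accepted.

\begin{thm}\label{thm:asym}
Let $c\in[0,1)$, $N\ge3$, and $r=n^*-1$. Then
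\begin{equation}
\pi_N^*=\frac{\E[\tau_N^*]}{N}=\frac rNS_r(\beta+h_r),
\qquad
\lim_{N\to\infty}N^c\pi_N^*=\frac{\e^{c-1}}{\Gamma(2-c)}.\label{eq:asym}
\end{equation}
\end{thm}

\begin{proof}
An accepted applicant is always best so far, so the first equality is \eqref{eq:Y} in the Appendix. Since $h_1>1$, we have $r\ge1$. By Lemma \ref{lem:b}, \eqref{eq:b} becomes $b_{n-1}=(1-c/n)b_n$ for $n\le r$. Hence $b_0=S_rb_r=rS_r(\beta+h_r)$.

We have $1<h_r\le1+1/r$ and $0\le h_r-\log(N/r)\le1/r$. Thus $r\ge N/\e^2\to\infty$, and then $h_r\to1$ and $r/N\to1/\e$. Gauss's formula $\Gamma(z)=\lim_n n^zn!/(z(z+1)\cdots(z+n))$ for $z>0$ \citep{Artin}, at $z=1-c$, gives $r^cS_r\to1/\Gamma(1-c)$. Therefore
\[
N^c\pi_N^*=\Bigl(\frac rN\Bigr)^{1-c}r^cS_r(\beta+h_r)\to\frac{\e^{c-1}}{(1-c)\Gamma(1-c)}=\frac{\e^{c-1}}{\Gamma(2-c)}.\qedhere
\]
\end{proof}

For example, $N=3$ and $c=1/2$ give $r=1$ and $\pi_3^*=\frac13\cdot\frac12\cdot\frac52=\frac5{12}$, against $\frac12$ when interviews are free.

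\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

Let $R_n$ be the rank of $\theta_n$ among $\theta_1,\dots,\theta_n$, with $1$ the best. Rank orders correspond bijectively to sequences $(R_1,\dots,R_N)$ with $1\le R_n\le n$, so the $R_n$ are independent and uniform. Let $\mathcal F_n$ record $R_1,\dots,R_n$ and the acceptance decisions through round $n$. Because the profile is ordinal, $\mathcal F_n$ is independent of the later ranks, and it determines $K_n$ while the game lasts.

Put $Y=n$ if applicant $n$ is accepted and $R_n=1$, and $Y=0$ if there is no such $n$. An applicant with $R_n=1$ is the best of all exactly when no later rank equals $1$, which has probability $\prod_{j=n+1}^N(1-1/j)=n/N$. Hence
\begin{equation}
N\pi=\E[Y].\label{eq:Y}
\end{equation}
Let $X_n=Y$ if someone has been accepted by the end of round $n$, and $X_n=W_n(K_n)$ otherwise. Then $X_0=b_0$ and $X_N\ge Y$. It thus suffices to show that $\E[X_n\mid\mathcal F_{n-1}]\le X_{n-1}$.

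This holds with equality once the game has ended. Suppose that round $n$ is reached with $K_{n-1}=k$. Applicant $n$ is then a leader if and only if $R_n\le k+1$. We add up the conditional expectations of $X_n$ over the $n$ equally likely values of $R_n$.

A non-leader yields $0$ if accepted and $W_n(k)$ if rejected. These ranks contribute at most $(n-1-k)W_n(k)$.

The $k+1$ leading ranks all compare in the same way with past outputs. They therefore lead to the same action and the same acceptance probability $p$. Acceptance yields $n$ for rank $1$ and $0$ for the others. Declining makes $K_n=k+1$, while completing makes $K_n=R_n-1$. So these ranks contribute
\[
\begin{cases}
pn+(1-p)(k+1)W_n(k+1),\quad p\in[0,1],&\text{if leaders decline},\\[2pt]
pn+(1-p)\sum_{j=0}^kW_n(j),\quad p\in[c,1],&\text{if leaders complete},
\end{cases}
\]
where $p\ge c$ comes from \eqref{eq:P}. Both expressions are affine in $p$. By \eqref{eq:indiff} they have the same two endpoint values, namely $(k+1)W_n(k+1)=(k+1-c)S_kb_n$ and $n$. Consequently
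\begin{align*}
n\E[X_n\mid\mathcal F_{n-1}]
&\le(n-1-k)W_n(k)+\max\{n,(k+1-c)S_kb_n\}\\
&\le(n-1)W_n(k)+S_k\max\{n,(1-c)b_n\}\\
&=nW_{n-1}(k).
\end{align*}
The second line uses \eqref{eq:accept} and $kS_kb_n=kW_n(k)$, and the third uses \eqref{eq:b} and \eqref{eq:W}. This proves $\pi\le b_0/N$.

Under full learning we always have $k=0$, so the second inequality is an equality. Also $X_N=Y$, since $W_N(0)=0$. Thus $\pi=b_0/N$ if and only if the first inequality is tight everywhere on the path. For non-leaders, this means rejection whenever $W_n(0)>0$, which is (i). For leaders, it means that $p$ maximizes an affine function equal to $(1-c)b_n$ at $p=c$ and to $n$ at $p=1$. By Lemma \ref{lem:b}, this is (ii). \qed

\subsection{Proof of Proposition \ref{prop:cardinal}}\label{app:cardinal}

Fix an integer $L\ge N/\epsilon$. Round all acceptance probabilities up to multiples of $1/L$, leaving the applicants' behavior unchanged. This preserves \eqref{eq:P} and changes $\pi$ by at most $N/L\le\epsilon$.

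Take abilities in the positive integers. Fix one of the $2N$ functions $\sigma_n,s_n$ and an order pattern of its numerical arguments, with $m\ge1$ distinct positive entries. The function then colors the $m$-element sets of positive integers with finitely many colors. By the theorem of \citet{Ramsey}, a finite coloring of the $m$-element subsets of an infinite set is constant on the $m$-element subsets of some infinite subset. Apply this in turn to the finitely many functions and patterns. On any $N$ elements of the resulting infinite set, the rounded profile agrees with an ordinal one, so Proposition \ref{prop:main} bounds its success probability by $\pi_N^*$. \qed

\end{document}
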